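# Sample Complexity of Reinforcement Learning under Chance Constraints at Every Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety requirements often ask that the state lie in a safe set with a prescribed probability at every time step. The sample complexity theory of constrained reinforcement learning mostly treats constraints summed over time, for which the rate in the accuracy $\varepsilon$ is $\varepsilon^{-2}$. We show that the rate for constraints imposed at every step of an infinite horizon is $\varepsilon^{-3}$. Consider a Markov decision process with $Z$ state-action pairs, at most $\Gamma$ successors per pair, and an initial state that can be reached from anywhere in expected time $D$. We give a polynomial-time method that learns a policy violating no constraint by more than $\varepsilon$ at any time, from $\tilde O(\Gamma ZD/\varepsilon^2+D/\varepsilon^3)$ simulator calls. We also prove that every learner needs $\Omega(ZD/\varepsilon^2+D/\varepsilon^3)$ calls. The cubic term already occurs with seven states and one safe set, and it does not grow with the number of states or actions. In contrast, the best attainable safety level can be estimated at the rate $\varepsilon^{-2}$.

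## 1 Introduction

A natural way to specify safety for a stochastic system is to require

$$\Pr\{x_k\in\mathcal X_s\}\ge\eta\qquad\text{for every }k=0,1,2,\dots,$$

where $\mathcal X_s$ is a set of safe states. If many independent agents use the same policy, this bounds the expected unsafe fraction of the population at each moment. A constraint on the time average is weaker, since it permits certain failure at selected times.

Constraints on discounted or average sums define the usual constrained Markov decision process (MDP) [5]. With a simulator, such problems can be learned to accuracy $\varepsilon$ at the rate $\varepsilon^{-2}$ [16, 17], as in the unconstrained case [19]. Much less is known about the requirement above, which consists of infinitely many constraints. Deciding it exactly is Positivity-hard even for a known Markov chain [2], and satisfying it exactly can require infinite memory [3]. To our knowledge, no finite sample bound was known for it in tabular MDPs, and it was not known whether it needs more data than a time-averaged constraint.

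We answer both questions for MDPs in which the initial state can be recovered. The contributions are the following.

- We give a polynomial-time learning method that uses $\tilde O(\Gamma ZD/\varepsilon^2+D/\varepsilon^3)$ samples and returns a finite-memory policy. It can also minimize a cost of horizon $H$, with $\tilde O(\Gamma ZH/\varepsilon^2)$ further samples.
- We prove a lower bound of $\Omega(ZD/\varepsilon^2+D/\varepsilon^3)$, valid even if the returned policy keeps learning after deployment. The minimax sample complexity is therefore $\tilde\Theta(D/\varepsilon^3)$ for small $\varepsilon$. For bounded $\Gamma$, the two bounds match in all remaining parameters up to logarithms.
- We show that the best attainable safety level can be estimated from $\tilde O(\Gamma ZD/\varepsilon^2)$ samples. Finding a safe policy is thus statistically harder than determining how safe a policy can be.

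Section 2 states the problem, and Section 3 presents the method. Section 4 gives the guarantees and sketches the main arguments. Sections 5 and 6 contain limitations and conclusions. The appendix has complete proofs.

### Comparison with related works

For known models, El Chamie and Açıkmeşe [6] study constraints on the state distribution over a finite horizon. Akshay, Genest and Vyas [4] solve the infinite-horizon versions in which the initial distribution is quantified existentially or universally. For a given initial distribution, approximate verification is available for Markov chains [1]. Akshay et al. [3] synthesize policies for MDPs from affine invariants, but their method is incomplete for general policies. Under our recovery assumption, the method below is complete up to $\varepsilon$ and does not need the model.

For unknown models, the closest results are the near-optimal bounds of Vaswani, Yang and Szepesvári [16] for discounted constraints and of Wei, Li and Yang [17] for average constraints. Neither controls individual time steps, and our lower bound shows that their rate cannot be retained when this is required. Lu and Yi [11] study chance constraints on trajectories, and Zuo et al. [18] study regret under step-wise constraints. Hutchinson, Jiang and Alizadeh [8] obtain square-root regret with a chance constraint at every step in linear quadratic control.

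Several of our tools are known. Okawa et al. [14] obtain guarantees at every step by switching between a learning controller and inputs that bring the state back. They assume a known approximate linear model and a finite horizon. Our policy also has a return mode, but enters it at random times. We use robust dynamic programming [9, 13], and we play exponential weights against a planner [7], as Miryoosefi et al. [12] do with an online learner for convex constraints. The $\varepsilon^{-2}$ part of our lower bound adapts the two-state example of Jaksch, Ortner and Auer [10].

The new ingredients are the $\varepsilon^{-3}$ lower bound and a perturbation bound for constraints at every step. The latter combines rejection sampling with Lindley's recursion from queueing theory.

## 2 Problem formulation

Consider a finite state set $\mathcal X$, finite action sets $\mathcal U(x)$, an unknown kernel $P(\cdot\mid x,u)$ and a fixed initial state $x_0$. Let $Z=\sum_x|\mathcal U(x)|$. Policies may be randomized and history-dependent.

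The constraints are given by known functions $g_1,\dots,g_m$ of $(x,u)$ with values in $[-1,1]$. A policy $\pi$ is **$\varepsilon$-safe** if

$$\mathbb E^\pi_P\, g_j(x_k,u_k)\ge-\varepsilon\qquad\text{for all }k\ge0,\ j=1,\dots,m. \tag{1}$$

It is **safe** if it is $0$-safe. The chance constraint $\Pr\{x_k\in\mathcal X_j\}\ge\eta_j$ corresponds to $g_j=\mathbf 1\{x\in\mathcal X_j\}-\eta_j$.

We also allow a cost

$$J(\pi)=\mathbb E_P^\pi\sum_{k<H}c_k(x_k,u_k),$$

where the $c_k\ge0$ are known and $\sum_k\max c_k\le1$. We set $c_k=0$ for $k\ge H$. This covers a normalized discounted cost after truncation, and $H=0$ means that there is no cost. Let $J^*$ be the infimum of $J$ over safe policies.

**Assumption 1.** A safe policy exists.

**Assumption 2.** An integer $D\ge1$ is known such that, from every state, some policy reaches $x_0$ in at most $D$ steps in expectation.

**Assumption 3.** A number $\Gamma$ is known such that each $P(\cdot\mid x,u)$ has at most $\Gamma$ nonzero entries.

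The policies in Assumptions 1 and 2 are not given to the learner, and the way back to $x_0$ may be entirely unsafe. Assumption 2 holds in every communicating MDP of diameter at most $D$, periodic or not. Assumption 3 always holds with $\Gamma=|\mathcal X|$.

A learner with budget $n$ makes at most $n$ adaptive queries $(x,u)$. Each is answered by an independent draw from $P(\cdot\mid x,u)$. The learner is **$(\varepsilon,\delta)$-correct** if, on every instance satisfying the assumptions, it returns with probability at least $1-\delta$ an $\varepsilon$-safe policy with $J\le J^*+\varepsilon$.

We measure distances between distributions by $d(p,q)=\big(\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\big)^{1/2}$. For kernels, $d(P,Q)$ is the maximum over state-action pairs. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 3 Learning method with randomized restarts

The method learns a policy for $T$ steps and extends it to all times by restarting. Put $\ell=4D$.

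**Definition 1.** A sequence of kernels $(Q_t)$ is *returnable* if, from every state and starting time, some policy visits $x_0$ within $\ell$ steps with probability at least $1/2$. A *return policy* is an $\ell$-step policy that does so under $P$ from every state. A *return* repeats such attempts until the state is $x_0$.

Given the past, the duration of a return satisfies

$$\Pr\{\text{duration}>i\}\le2^{-\lfloor i/\ell\rfloor}. \tag{2}$$

**Definition 2.** Let $T$ be even. The *restarted version* of a policy $\pi$ repeats two modes forever. First it draws $R$ uniformly from $\{T/2+1,\dots,T\}$ and executes an independent copy of $\pi$ for $R$ steps; we call this a *run*. Then it performs a return.

For $\varepsilon,\delta\in(0,1/2]$, set

$$T=2\max\{H,\lceil32D/\varepsilon\rceil\},\qquad h^2=\min\Big\{\frac{\varepsilon^2}{10^6(H+1)},\ \frac{\varepsilon}{2\cdot10^4\,T\log_2(2T)}\Big\}, \tag{3}$$

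$$\beta^2=\frac{h^2}{6\Gamma},\qquad N=\Big\lceil\frac1{\beta^2}\ln\frac{4\Gamma Z}{\delta}\Big\rceil,\qquad m'=mT+1,\qquad K=\Big\lceil\frac{128}{\varepsilon^2}\ln\frac{2m'}\delta\Big\rceil .$$

The method has four steps.

**(i) Coarse model.** Query each pair $N$ times, and let $\hat P$ be the empirical kernel. Let $\mathcal Q(x,u)$ be the polytope of distributions $q$ such that

- $|\sqrt{q(y)}-\sqrt{\hat P(y\mid x,u)}|\le\beta$ for each observed successor $y$, and
- the total mass of all other states is at most $\Gamma\beta^2$.

**(ii) Return policy.** Set $G_\ell(x)=\mathbf 1\{x=x_0\}$. For $t<\ell$, set $G_t(x_0)=1$ and

$$G_t(x)=\max_u\min_{q\in\mathcal Q(x,u)}q\cdot G_{t+1}\qquad(x\ne x_0).$$

Let $\psi$ take the maximizing actions.

**(iii) Balancing the constraints.** Index $m'$ coordinates by $0$ and by the pairs $(k,j)$ with $0\le k<T$. In round $i=1,\dots,K$, form the probability vector

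$$\lambda_i(e)\propto\exp\Big(-\sqrt{2\ln m'/K}\sum_{i'<i}y_{i'}(e)\Big).$$

With $\lambda=\lambda_i$ and $V_T=0$, compute

$$r_k=\sum_j\lambda(k,j)g_j-\lambda(0)c_k,\qquad V_k(x)=\max_u\Big[r_k(x,u)+\min_{q\in\mathcal Q(x,u)}q\cdot V_{k+1}\Big]. \tag{4}$$

Let $\pi_i$ take the maximizing actions. Let $b_i$ be the smallest $b\in[0,1]$ with $V_0(x_0)+\lambda_i(0)b\ge-\varepsilon/4$, or $1$ if there is none. Simulate one fresh trajectory of $\pi_i$ for $T$ steps, and record

$$y_i(k,j)=g_j(x_k,u_k),\qquad y_i(0)=b_i-\sum_kc_k(x_k,u_k).$$

**(iv) Output.** Let $\bar\pi$ draw $i$ uniformly and follow $\pi_i$. Output its restarted version, using $\psi$ for the returns.

The method makes $ZN+KT$ queries. Apart from its fixed tables, the output policy stores only an index and a few bounded counters.

## 4 Theoretical guarantees for sample complexity

Subsection 4.1 treats the restarts, and Subsection 4.2 treats model errors. Subsection 4.3 applies both to the coarse model. The main theorems are in Subsection 4.4.

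### 4.1 Theoretical result on randomized restarts

Random run lengths spread the returns over time, so that no time step carries much of their risk.

**Lemma 1.** *Let $T$ be even and $a\ge0$. Suppose $\mathbb E_P^\pi g_j(x_k,u_k)\ge-a$ for all $k<T$ and all $j$. With any return policy, the restarted version of $\pi$ is $(a+16D/T)$-safe. It agrees with $\pi$ for the first $T/2$ steps.*

See Appendix A.1 for the proof.

### 4.2 Theoretical result on perturbed kernels

A model error $h$ can change the marginals of a fixed policy by order $h\sqrt T$. Making this smaller than $\varepsilon$ would take order $D/\varepsilon^3$ samples *for each pair*. The next two lemmas show that the loss is much smaller if the policy may be adjusted.

In this subsection, $P,Q_0,Q_1,\dots$ are arbitrary kernels with $d(P,Q_t)\le h$, and $T\ge1$ and $0\le H\le T$ are integers. Define

$$\kappa=\frac1{8T},\qquad w_t=(1+\kappa)^{-2(t-H)_+},\qquad\Delta=14h\sqrt H+300h^2T\log_2(2T).$$

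For a policy $\pi$, let $\mu_t$ be the law of the history $(x_0,u_0,\dots,x_t)$ under $P$.

**Lemma 2.** *Execute $\pi$ under $(Q_t)$. There is a randomized stopping time $\zeta\ge1$ such that, for every $t\le T$, the measure $\rho_t(\cdot)=\Pr_Q\{\text{history at time }t\text{ is }\cdot\,,\ \zeta>t\}$ satisfies*

$$\rho_t\le w_t\mu_t,\qquad \Pr\nolimits_Q\{\zeta>t\}\ge w_t-\Delta .$$

The proof is in Appendix A.2. By discarding trajectories at a rate of order $1/T$, we keep the law of the survivors almost proportional to the desired law. Sending the discarded trajectories back to $x_0$ gives the following result.

**Lemma 3.** *Suppose $(Q_t)$ is returnable and $\Delta\le1/4$. Suppose $\mathbb E_P^\pi g_j(x_k,u_k)\ge0$ for all $k<T$ and all $j$. Then some policy $\pi'$ satisfies*

$$\mathbb E_Q^{\pi'}g_j(x_k,u_k)\ge-\frac{4D}T-6\Delta\qquad(k<T,\ j\le m),$$

*and its cost under $(Q_t)$ is at most $J(\pi)+\Delta$.*

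The proof is in Appendix A.3. The policy $\pi'$ depends on both models and is used only in the analysis.

### 4.3 Theoretical result on the coarse model

From now on the parameters are those in (3).

**Lemma 4.** *Under Assumptions 2 and 3, the following hold together with probability at least $1-\delta/2$.*

*(a) Each $\mathcal Q(x,u)$ contains $P(\cdot\mid x,u)$ and has $d$-diameter at most $h$.*

*(b) Every sequence of kernels with rows in these sets is returnable, and $\psi$ is a return policy.*

*(c) If Assumption 1 holds, then for every probability vector $\lambda$, the maximizing policy $\pi_\lambda$ of (4) satisfies*

$$\mathbb E_P^{\pi_\lambda}\sum_{k<T}r_k(x_k,u_k)\ \ge\ V_0(x_0)\ \ge\ -\varepsilon/4-\lambda(0)J^* .$$

The coarse model already determines the best attainable margin

$$v^*=\sup_\pi\inf_{k\ge0}\min_j\mathbb E_P^\pi g_j(x_k,u_k).$$

Let $v_T(P')$ be the same quantity for a kernel $P'$ and the times $k<T$. It is the value of a linear program in the state-action marginals.

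**Theorem 1.** *Let $H=0$, and suppose Assumptions 2 and 3 hold. With probability at least $1-\delta$, we have $|v_T(\hat P)-v^*|\le\varepsilon$. This estimate uses $ZN=\tilde O(\Gamma ZD/\varepsilon^2)$ samples.*

Both statements are proved in Appendix A.4.

### 4.4 Main theoretical result: matching upper and lower bounds

**Theorem 2.** *The method of Section 3 is $(\varepsilon,\delta)$-correct. Its number of queries is*

$$O\Big(\frac{\Gamma Z(D+H)}{\varepsilon^2}\log T\,\log\frac{\Gamma Z}\delta+\Big(\frac D{\varepsilon^3}+\frac H{\varepsilon^2}\Big)\log\frac{mT}\delta\Big),\qquad T=O(H+D/\varepsilon).$$

*Its number of arithmetic operations is polynomial in $Z,m,D,H,1/\varepsilon$ and $\log(1/\delta)$.*

*Sketch of proof.* By Lemma 4, each $\pi_i$ nearly satisfies the $\lambda_i$-weighted constraint in the true model. The fresh trajectories give unbiased feedback on all $m'$ coordinates at once. Exponential weights therefore makes $\bar\pi$ nearly satisfy each coordinate, and Lemma 1 extends this to all times. Appendix A.5 has the details. ∎

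**Theorem 3.** *There is a universal $c>0$ with the following property. Let $Z\ge17$, $m\ge1$, $D\ge8$, $\varepsilon\le10^{-9}$ and $\delta\le1/8$. Consider instances with at most $Z$ pairs, at most $m$ chance constraints, $\Gamma=2$ and no cost. Every learner that is $(\varepsilon,\delta)$-correct on them has budget*

$$n\ge c\Big(\frac{ZD}{\varepsilon^2}+\frac D{\varepsilon^3}\Big(\min\{Z,\ln m\}+\ln\frac1\delta\Big)\Big).$$

*The bound $cD\varepsilon^{-3}\ln(1/\delta)$ holds already for communicating MDPs with seven states and one chance constraint.*

*Sketch of proof.* The constraint forces two labels to remain almost equally likely. The labels flip at a rate $p\asymp\varepsilon/D$, with a relative bias $\xi\asymp\varepsilon$ of unknown sign. A label can be changed deliberately, at the price of about $D$ unsafe steps.

A policy that knows the sign corrects only the net drift, which costs about $pD\xi\asymp\varepsilon^2$. A policy that serves both signs must intervene with constant probability within $1/p$ steps. This costs order $pD$, which exceeds the tolerance. The learner must therefore identify the sign, and that takes order $1/(p\xi^2)\asymp D/\varepsilon^3$ samples. Appendix A.6 has the details. ∎

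Within the range of Theorem 3 and for $\Gamma\ge2$, the minimax sample complexity is therefore

$$\tilde\Theta\Big(\frac D{\varepsilon^3}\Big)\ \text{ if }\ \varepsilon\le\frac D{\Gamma Z(D+H)},\qquad\quad\tilde\Theta\Big(\frac{ZD}{\varepsilon^2}+\frac D{\varepsilon^3}\Big)\ \text{ if }\ \Gamma=O(1),\ H=O(D).$$

The results also cover exact safety. If some policy has margin $\varepsilon$, running the method on $(g_j-\varepsilon)/2$ with accuracy $\varepsilon/2$ returns a safe policy. Lowering the levels in Theorem 3 by $\varepsilon$ gives the corresponding lower bound.

## 5 Limitations

The $\varepsilon^{-2}$ terms of the two bounds differ by a factor $\Gamma$. For dense kernels we have thus determined the sample complexity only at small $\varepsilon$. Logarithmic gaps remain, and the constants are not optimized.

The guarantee concerns the deployed policy, while the data come from a simulator. We also assume a fixed, recoverable initial state. Letting $D\to\infty$ in Theorem 3 shows that no finite budget suffices if Assumption 2 is simply dropped.

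## 6 Conclusion

We studied learning under chance constraints at every step of an infinite horizon. The optimal rate is $D/\varepsilon^3$ up to logarithms, in contrast to the $\varepsilon^{-2}$ rate of time-averaged constraints. A coarse model suffices to estimate the best safety level and to plan for any weighting of the constraints. The additional samples are needed to find the right mixture of these plans, and their number does not depend on the size of the MDP. Whether the factor $\Gamma$ can be removed remains open.

# Appendix

## A Proofs of lemmas and theorems

We use two standard properties of $d$. First, the Cauchy–Schwarz inequality gives

$$|\mathbb E_pF-\mathbb E_qF|\le d(p,q)\Big(\sqrt{\mathbb E_pF^2}+\sqrt{\mathbb E_qF^2}\Big). \tag{A.1}$$

In particular, total variation distance is at most $d$.

Second, $d^2$ is subadditive. If the conditional laws of step $i$ of two processes satisfy $d^2\le a_i$ for every history, then their joint laws satisfy $d^2\le\sum_ia_i$. To see this, write $\sum\sqrt{pq}=1-d^2/2$ and sum out the steps from last to first.

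### A.1 Proof of Lemma 1

Fix $k$ and $j$, and let $\alpha_s$ be the probability that a run starts at time $s$. The length of a run is independent of its copy of $\pi$. Hence

$$\mathbb E[g_j(x_k,u_k);\text{ in a run at }k]=\sum_{s=(k-T+1)_+}^{k}\alpha_s\Pr\{R>k-s\}\;\mathbb E_P^\pi g_j(x_{k-s},u_{k-s})\ge-a,$$

because the weights are probabilities of disjoint events.

Starts of runs are more than $T/2$ apart, so the sum of $\alpha_s$ over any $T/2$ consecutive times is at most $1$. A run therefore ends at any given time with probability at most $2/T$. By (2), a return is in progress at time $k$ with probability at most

$$\frac2T\sum_{i\ge0}2^{-\lfloor i/\ell\rfloor}=\frac{4\ell}T=\frac{16D}T .$$

Since $g_j\ge-1$, the policy is $(a+16D/T)$-safe. The last claim follows from $R>T/2$. ∎

### A.2 Proof of Lemma 2

**The stopping rule.** Set $\rho_0=\mu_0$. For a history $\mathsf h$ ending in $x$, define

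$$\rho_{t+1}(\mathsf h,u,y)=\min\big\{\rho_t(\mathsf h)\,\pi(u\mid\mathsf h)\,Q_t(y\mid x,u),\ \ w_{t+1}\mu_{t+1}(\mathsf h,u,y)\big\}.$$

After observing $y$, continue with probability equal to this minimum divided by its first argument. This defines $\zeta$, realizes the measures $\rho_t$, and ensures $\rho_t\le w_t\mu_t$. It remains to bound their mass.

**A recursion for the missing mass.** From here on, expectations refer to $\pi$ under $P$. Let $\mathcal F_t$ be generated by the history at time $t$ and by $u_t$. Along the trajectory, put

$$Y_t=\sqrt{\frac{\rho_t}{w_t\mu_t}}\in[0,1],\qquad W_t=1-Y_t,\qquad s_t=\sqrt{\frac{Q_t(x_{t+1}\mid x_t,u_t)}{P(x_{t+1}\mid x_t,u_t)}} .$$

The mass of $\rho_t$ is $w_t\mathbb EY_t^2\ge w_t-2\mathbb EW_t$. It thus suffices to prove $2\mathbb EW_t\le\Delta$. The definition of $d$ gives

$$\mathbb E[1-s_t\mid\mathcal F_t]\le h^2/2,\qquad\mathbb E[(1-s_t)^2\mid\mathcal F_t]\le h^2 .$$

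Let $a_t=1$ for $t<H$ and $a_t=1+\kappa$ otherwise. Then $Y_{t+1}=\min\{1,a_tY_ts_t\}$. With $\xi_t=a_tY_t(1-s_t)$, this reads

$$W_{t+1}=\max\{0,\ W_t+\xi_t-(a_t-1)+(a_t-1)W_t\},\qquad W_0=0 .$$

Unrolling this Lindley recursion gives

$$W_t=\max_{0\le v\le t}\sum_{i=v}^{t-1}\big[\xi_i-(a_i-1)+(a_i-1)W_i\big].$$

Let $M_t=\sum_{i<t}(\xi_i-\mathbb E[\xi_i\mid\mathcal F_i])$. Since $a_i\le9/8$, the increments of this martingale have second moments at most $2h^2$, and $\mathbb E[\xi_i\mid\mathcal F_i]\le h^2$. Consequently,

$$W_t\le B_t+h^2T+\kappa\sum_{i<t}W_i,\qquad B_t:=\max_{0\le v\le t}\Big[M_t-M_v-\sum_{i=v}^{t-1}(a_i-1)\Big]. \tag{A.2}$$

**Bounding $B_t$.** Let $O_{t,n}=\max_{(t-n)_+\le v\le t}|M_t-M_v|$. The triangle inequality and Doob's $L^2$ inequality give $\mathbb EO_{t,n}^2\le32h^2n$. For $t\le H$, this yields $\mathbb EB_t\le6h\sqrt H$.

For $t>H$, split the sum at $H$ and group the indices $H\le v<t$ by $t-v\in[n,2n)$:

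$$B_t\le B_H+\max_{H\le v\le t}[M_t-M_v-\kappa(t-v)]\le B_H+\sum_{\substack{n=1,2,4,\dots\\ n\le T}}(O_{t,2n}-\kappa n)_+ .$$

Since $(o-b)_+\le o^2/(4b)$ for $b>0$, each summand has expectation at most $16h^2/\kappa=128h^2T$. There are at most $\log_2(2T)$ summands.

Put $z=\max_{t\le T}\mathbb EW_t$. Taking expectations in (A.2) gives

$$z\le6h\sqrt H+129h^2T\log_2(2T)+z/8 .$$

Hence $2z\le\Delta$. ∎

### A.3 Proof of Lemma 3

The policy $\pi'$ runs $\pi$ until the stopping time of Lemma 2, performs a return, and begins again. A run starting at time $s$ uses the stopping rule for the kernels $(Q_{s+t})_{t\ge0}$.

We have $w_T\ge3/4$ and $w_t-w_{t+1}\le1/(4T)$. Given the past at the start of a run, Lemma 2 therefore implies three facts, with time measured from that start.

1. For $t<T$, we have $\mathbb E_Q[g_j(x_t,u_t);\zeta>t]\ge w_t\mathbb E_P^\pi g_j(x_t,u_t)-\Delta\ge-\Delta$. This holds because $w_t\mu_t-\rho_t$ is a nonnegative measure of mass at most $\Delta$.
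2. $\Pr\{\zeta\le T\}\le1/4+\Delta\le1/2$.
3. If $0\le v\le t\le T$ and $t-v\le\ell$, then $\Pr\{v<\zeta\le t\}\le w_v-w_t+\Delta\le D/T+\Delta$.

Fix $k<T$, and consider a run starting at $s\le k$. Group its stopping times by $k-s-\zeta\in[i\ell,(i+1)\ell)$. By fact 3 and (2), the return following this run is in progress at time $k$ with probability at most

$$\sum_{i\ge0}2^{-i}(D/T+\Delta)=2D/T+2\Delta .$$

Together with fact 1, the run and its return contribute at least $-(2D/T+3\Delta)$ to the conditional expectation of $g_j(x_k,u_k)$. By fact 2, the expected number of runs starting before $T$ is at most $2$. Summing over runs proves the first claim.

The total cost is a function of the history at time $H$ with values in $[0,1]$. Since $w_H=1$, the first run satisfies $\rho_H\le\mu_H$ and $\Pr\{\zeta\le H\}\le\Delta$. The expected cost is thus at most $J(\pi)+\Delta$. ∎

### A.4 Proofs of Lemma 4 and Theorem 1

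**Part (a).** Let $\hat p$ be the mean of $N$ independent Bernoulli($p$) variables. Chernoff's bound and $\mathrm{KL}\ge d^2$ give

$$\Pr\{|\sqrt{\hat p}-\sqrt p|>\beta\}\le2e^{-N\beta^2}.$$

There are at most $\Gamma Z$ nonzero transition probabilities. With probability at least $1-\delta/2$, none has such a deviation. We work on this event.

Each unobserved successor has probability at most $\beta^2$, so $P(\cdot\mid x,u)\in\mathcal Q(x,u)$. For two members of $\mathcal Q(x,u)$, the observed states contribute at most $4\Gamma\beta^2$ to $d^2$. The other states contribute at most $2\Gamma\beta^2$. The sum is $h^2$.

**Two facts about (4).** Since $P$ is allowed in each minimum, backward induction shows that the true value of the maximizing policy is at least $V$. Next, let $Q_k(\cdot\mid x,u)$ be the minimizers, and put $Q_k=P$ for $k\ge T$. Then (4) is the Bellman equation for $(Q_k)$, so $V$ is at least the value of every policy under $(Q_k)$. Both facts also hold for the recursion defining $G$.

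**Part (b).** By Assumption 2 and Markov's inequality, from each state some policy reaches $x_0$ within $\ell$ steps with probability at least $3/4$ under $P$. Under any sequence of kernels with rows in the sets $\mathcal Q(x,u)$, subadditivity shows that this probability is at least $3/4-h\sqrt\ell\ge1/2$. Every such sequence is therefore returnable. The second fact gives $G_0\ge1/2$, and the first shows that $\psi$ is a return policy.

**Part (c).** The first inequality is the first fact. The choices in (3) give

$$\Delta\le\frac\varepsilon{32},\qquad\frac{4D}T+6\Delta\le\frac\varepsilon4,\qquad\frac{16D}T\le\frac\varepsilon4 . \tag{A.3}$$

Apply Lemma 3 to any safe $\pi$ and the minimizing kernels $(Q_k)$. By the second fact,

$$V_0(x_0)\ge-(1-\lambda(0))\frac\varepsilon4-\lambda(0)(J(\pi)+\Delta)\ge-\frac\varepsilon4-\lambda(0)J(\pi).$$

Taking the infimum of $J(\pi)$ over safe policies proves Lemma 4. ∎

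**Proof of Theorem 1.** For $v\in[-1,1]$, the functions $(g_j-v)/2$ take values in $[-1,1]$. On the event of Lemma 4, both $P$ and $\hat P$ are returnable, and $d(P,\hat P)\le h$.

Apply Lemma 3 to these functions from $P$ to $\hat P$ with $v=v_T(P)$, and then from $\hat P$ to $P$ with $v=v_T(\hat P)$. By (A.3),

$$|v_T(\hat P)-v_T(P)|\le\varepsilon/2 .$$

Lemma 1 with $v=v_T(P)$ gives $v^*\ge v_T(P)-\varepsilon/2$. Finally, $v^*\le v_T(P)$ by definition. ∎

### A.5 Proof of Theorem 2

Condition on samples in step (i) for which Lemma 4 holds. Write $\mathbb E_i$ for expectation given everything before the $i$th trajectory. By Lemma 4(c), the value $b=J^*$ is allowed in the definition of $b_i$. Hence

$$b_i\le J^*,\qquad\mathbb E_i[\lambda_i\cdot y_i]\ge-\varepsilon/4 .$$

All entries of $y_i$ lie in $[-1,1]$. The standard regret bound for exponential weights gives, for every coordinate $e$,

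$$\sum_{i=1}^K\big(y_i(e)-\lambda_i\cdot y_i\big)\ge-\sqrt{2K\ln m'}\ge-K\varepsilon/8 .$$

Each summand lies in $[-2,2]$. By the Azuma–Hoeffding inequality, this sum exceeds the sum of its conditional expectations by more than $K\varepsilon/4$ with probability at most $e^{-K\varepsilon^2/128}\le\delta/(2m')$. With probability at least $1-\delta/2$, we therefore have

$$\frac1K\sum_i\mathbb E_iy_i(e)\ge-\frac{3\varepsilon}4\qquad\text{for all }e .$$

For $e=(k,j)$, the left side equals $\mathbb E_P^{\bar\pi}g_j(x_k,u_k)$. For $e=0$, it is at most $J^*-J(\bar\pi)$. By Lemma 1 and (A.3), the output is $\varepsilon$-safe. Since $T/2\ge H$, its cost is $J(\bar\pi)\le J^*+\varepsilon$. The total failure probability is at most $\delta$.

The number of queries is $ZN+KT$, and $h^{-2}=O((D+H)\varepsilon^{-2}\log T)$. This gives the stated bound. Each minimum over $\mathcal Q(x,u)$ is a fractional knapsack problem and is solved by sorting, so the number of operations is polynomial. ∎

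### A.6 Proof of Theorem 3

We prove the two terms separately, which suffices after halving $c$. The inequalities of Pinsker, Fano and Bretagnolle–Huber can be found in [15].

#### The cubic term

**Instances.** Put

$$\nu=\min\Big\{\Big\lfloor\frac{Z-2}8\Big\rfloor,\ 1+\lfloor\log_4m\rfloor\Big\},\quad\omega=\frac4D,\quad p=2\cdot10^5\varepsilon\omega,\quad\xi=500\varepsilon .$$

There are $2\nu$ *labels* $(i,s)$, with $i\in\{1,\dots,\nu\}$ and $s=\pm1$, and a trap symbol $\bot$. Besides $x_0$, there are two states $l^{\rm o}$ and $l^{\rm e}$ for each label $l$ and for $l=\bot$. They are visited at odd and even times, respectively. For $\sigma\in\{\pm1\}^\nu$, the transitions are as follows.

- At $x_0$, the action selects a label $l$, and the next state is $l^{\rm o}$.
- For a label $l$, the state $l^{\rm o}$ moves to $l^{\rm e}$.
- At $(i,s)^{\rm e}$, the action *reset* leads to $\bot^{\rm o}$. The action *continue* leads to $(i,-s)^{\rm o}$ with probability $p(1-\sigma_is\xi)$, and to $(i,s)^{\rm o}$ otherwise.
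- The state $\bot^{\rm o}$ moves to $x_0$ with probability $\omega$, and to $\bot^{\rm e}$ otherwise. The state $\bot^{\rm e}$ moves to $\bot^{\rm o}$.

The MDP is communicating and has $8\nu+2\le Z$ pairs, each with at most two successors. From any state, $x_0$ can be reached in expected time at most $1+2/\omega\le D$.

Call a set of $\nu$ labels a *half*. Choose one half $E$ from each complementary pair, and impose the chance constraint with level $1/2-\varepsilon$ and safe set

$$\{x_0\}\cup\{l^{\rm o}:l\in E\}\cup\{l^{\rm e}:l\in E^c\},$$

where $E^c$ is the complementary half. There are $\frac12\binom{2\nu}\nu\le4^{\nu-1}\le m$ constraints. For $\nu=1$, there are seven states and one constraint.

Let $\Lambda_r$ be the label or trap symbol at time $2r-1$, and let $z_r=\Pr\{\Lambda_r=\bot\}$. The safe set above has probability $\Pr\{\Lambda_r\in E\}$ at time $2r-1$, and $\Pr\{\Lambda_r\in E^c\}+\omega z_r$ at time $2r$.

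**Each instance has a safe policy.** Write $p_\pm=p(1\pm\xi)$ and $q=(p_+-p_-)/(1-p_-)\le4p\xi$. Choose the first label uniformly. At $(i,\sigma_i)^{\rm e}$, reset with probability $q$, and select $(i,-\sigma_i)$ on the next visit to $x_0$. Never reset elsewhere.

The index $i$ never changes, so we condition on it. Then $z_1=0$ and $z_{r+1}\le(1-\omega)z_r+q$. Hence

$$z_r\le q/\omega\le4\cdot10^8\varepsilon^2\le\varepsilon .$$

Since $(1-q)(1-p_-)=1-p_+$, the probability $A_r$ of the label $(i,\sigma_i)$ satisfies

$$A_1=\tfrac12,\qquad A_{r+1}=(1-2p_+)A_r+p_+(1-z_r).$$

By induction, $A_r\in[(1-\varepsilon)/2,1/2]$. Both labels thus have conditional probability at least $1/2-\varepsilon$. It follows that every half has unconditional probability at least $1/2-\varepsilon$, so the policy is safe.

**Consequences of $\varepsilon$-safety.** Let a policy be $\varepsilon$-safe in one of these instances. Adding the constraints at times $2r-1$ and $2r$ gives $1-(1-\omega)z_r\ge1-4\varepsilon$. Since $\omega\le1/2$, this bounds $z_r$, and the two constraints then bound the probabilities of $E$ and $E^c$:

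$$z_r\le8\varepsilon,\qquad\Pr\{\Lambda_r\in E\}\in[\tfrac12-6\varepsilon,\ \tfrac12+2\varepsilon]\quad\text{for every half }E. \tag{A.4}$$

Let $t=\lfloor1/(4p)\rfloor$, so that $t\ge1/(8p)$. Let $\mathcal R$ be the event that a reset occurs by time $2t$. The probability of a reset at time $2r$ is $z_{r+1}-(1-\omega)z_r$. Summing over $r\le t$ gives

$$\Pr\{\mathcal R\}\le8\varepsilon(1+\omega t)\le8\varepsilon+10^{-5}\le1.1\cdot10^{-5}. \tag{A.5}$$

**No policy serves two distant instances.** Suppose $\sigma$ and $\sigma'$ differ in at least $\nu/4$ coordinates, and suppose one policy is $\varepsilon$-safe in both.

Let $I$ be the set of labels $(i,s)$ with $\sigma_i\ne\sigma_i'$, so $|I|\ge\nu/2$. The law of $\Lambda_1$ is the same in both instances. We claim that

$$\Pr\{\Lambda_1\in I\}\ge1/7 .$$

If $|I|\ge\nu$, this follows from (A.4). Otherwise, complete $I$ to a half using the least likely other labels. These have total probability at most $(\nu-|I|)/(2\nu-|I|)\le1/3$, so (A.4) gives $\Pr\{\Lambda_1\in I\}\ge1/6-6\varepsilon\ge1/7$.

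Introduce an auxiliary label chain $\tilde\Lambda_r$ that starts at $\Lambda_1$ and always follows *continue*. Until the first reset, let the real labels copy its transitions. Afterwards, draw the real transitions independently of it. The policy sees only the real trajectory, whose law is unchanged.

The Bernoulli laws with means $p_+$ and $p_-$ satisfy $d^2\le4p\xi^2$. Each round contains at most two draws whose laws depend on the instance. By subadditivity, the joint laws through round $t+1$ under $\sigma$ and $\sigma'$ satisfy $d^2\le8tp\xi^2\le2\xi^2$.

Take the half $E=\{(i,\sigma_i):i\le\nu\}$. Given an initial label in $I$, the probability $f_r$ of $\tilde\Lambda_r\in E$ obeys $f_{r+1}=(1-2p)f_r+p_+$ under $\sigma$. It obeys the same recursion with $p_-$ under $\sigma'$. For other initial labels, the two recursions coincide. Hence

$$\Pr\nolimits_\sigma\{\tilde\Lambda_{t+1}\in E\}-\Pr\nolimits_{\sigma'}\{\tilde\Lambda_{t+1}\in E\}\ge\frac\xi7\big(1-(1-2p)^t\big)\ge\frac\xi{35}.$$

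The variable $F=\mathbf 1\{\Lambda_{t+1}\in E\}-\mathbf 1\{\tilde\Lambda_{t+1}\in E\}$ satisfies $|F|\le\mathbf 1_{\mathcal R}$. By (A.1) and (A.5),

$$|\mathbb E_\sigma F-\mathbb E_{\sigma'}F|\le\sqrt2\,\xi\cdot2\sqrt{1.1\cdot10^{-5}}\le\frac\xi{100}.$$

The probabilities of $\Lambda_{t+1}\in E$ in the two instances thus differ by at least $\xi/35-\xi/100>9\varepsilon$. This contradicts (A.4).

**Counting samples.** Let $\Sigma$ be a maximal subset of $\{\pm1\}^\nu$ with pairwise Hamming distances at least $\nu/4$. By Hoeffding's inequality, a ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of the cube. Hence $|\Sigma|\ge e^{\nu/8}$, and in particular $|\Sigma|\ge2$.

The sets of $\varepsilon$-safe policies for different $\sigma\in\Sigma$ are disjoint. A correct learner therefore identifies $\sigma$ with probability at least $1-\delta$. Between any two instances, one query has KL divergence at most $8p\xi^2$. The chain rule, with the Bretagnolle–Huber and Fano inequalities, gives

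$$8np\xi^2\ge\ln\frac1{4\delta},\qquad8np\xi^2\ge\frac{7\nu}{64}-\ln2 .$$

For $\delta\le1/8$, the first right-hand side is at least $\max\{\ln2,\frac13\ln(1/\delta)\}$. Since $p\xi^2$ is a constant multiple of $\varepsilon^3/D$, we obtain

$$n\ge c'D\varepsilon^{-3}\big(\nu+\ln(1/\delta)\big)$$

for a universal $c'>0$. This gives the cubic term. Taking $\nu=1$ gives the seven-state claim.

#### The quadratic term

Now put $\xi=16\varepsilon$. There are two states: the safe state $x_0$, with $Z-1$ actions, and an unsafe state with one action. In the reference model $0$, every action changes the state with probability $1/D$. In model $a$, action $a$ at $x_0$ does so with probability $(1-\xi)/D$ instead.

Set the level to $1/2+4\varepsilon$. In model $a$, always playing $a$ keeps $\Pr\{x_k=x_0\}\ge1/(2-\xi)\ge1/2+4\varepsilon$. All the assumptions therefore hold.

Let $\gamma=1-2/D$. For any policy in model $a$, the one-step recursion for the state marginal gives

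$$\Pr\{x_k=x_0\}-\frac12=\frac{\gamma^k}2+8\varepsilon\sum_{t<k}(1-\gamma)\gamma^{k-1-t}\Pr\{u_t=a\}.$$

Take $k=\lceil D\ln(1/\varepsilon)\rceil$, so that $\gamma^k/2\le\varepsilon$. For an $\varepsilon$-safe policy, the left side is at least $3\varepsilon$. The sum is then at least $1/4$.

After learning, simulate the returned policy for $k$ steps. Output $\hat a=u_t$ with probability $(1-\gamma)\gamma^{k-1-t}$, and a dummy symbol with the remaining probability. Then $\Pr_a\{\hat a=a\}\ge3/16$ for every $a$. On the other hand, the average over $a$ of $\Pr_0\{\hat a=a\}$ is at most $1/(Z-1)\le1/16$.

By the inequalities of Pinsker and Jensen, the average over $a$ of $\mathrm{KL}(\Pr_0\|\Pr_a)$ is at least $1/32$. A query to action $a$ contributes at most $4\xi^2/D$ to this divergence, and other queries contribute nothing. Hence

$$\frac{(n+k)\,4\xi^2}{D(Z-1)}\ge\frac1{32},\qquad\text{that is,}\qquad n+k\ge\frac{(Z-1)D}{2^{15}\varepsilon^2}.$$

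For $\varepsilon\le10^{-9}$, the number $k$ is at most half of the right side. This proves the quadratic term and the theorem. ∎
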